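\documentclass[pre,amsmath,amssymb]{revtex4}

\begin{document}

\title{How far a phase map can fold before random impulses
  desynchronize oscillators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
  The linear stability of synchrony between uncoupled oscillators
  driven by common random impulses is analyzed within the random phase
  map description, for maps of degree one that need not be monotonic.
  We study the supremum $\kappa_c$ of those $\kappa$ for which the
  lower bound $-\kappa$ on the slope of the maps guarantees a
  non-positive Lyapunov exponent.
  For Poissonian impulses, it is shown that $\kappa_c$ equals
  $0.27846\ldots$, the root of $1+\kappa+\log\kappa=0$, if and only if
  there is at most one impulse per natural period on average. Just
  above this rate, $\kappa_c$ departs quadratically from that value.
  For inter-impulse intervals with a small standard deviation of
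  $\epsilon$ periods, it is shown that $\kappa_c\sim16\epsilon^2$
  whatever the shape of their distribution, provided that the
  standardized density has bounded fourth moment and total variation.
  Smooth desynchronizing maps are constructed to prove that these
  thresholds cannot be improved.
\end{abstract}

\maketitle

\section{Introduction}

Identical limit-cycle oscillators can fall into step without
interacting, merely by sharing a random
input~\cite{Pikovsky,Teramae,Goldobin}. The reliable spike timing of a
neuron under a repeated fluctuating current is a familiar
instance~\cite{Mainen}. When the input consists of well-separated
impulses, the effect of each impulse is described by a phase map $F$,
and the stability of synchrony by a Lyapunov exponent $\lambda$. Weak
impulses give a monotonic $F$. Stronger impulses can fold it, and can
then drive the oscillators apart.

Nakao, Arai, Nagai, Tsubo, and Kuramoto~\cite{Nakao} showed that
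$F'>0$ implies $\lambda\leq0$ when the impulses are so rare that the
phase is uniformly distributed. For Poissonian impulses at a finite
rate, they extended this conclusion to first order in the impulse
intensity. Subsequent studies treated clustering, optimal phase
responses, and gamma-distributed intervals~\cite{Arai,Hata1,Hata2},
with the same general criterion $F'>0$. For invertible maps, the
restrictions on rate and intensity are in fact unnecessary: the
exponent is minus a relative entropy~\cite{LeJan,Baxendale}, and the
contraction of random circle homeomorphisms is understood in great
generality~\cite{Kleptsyn,Malicet}.

For non-invertible maps, the entropy balance acquires a positive
contribution from folding~\cite{Ruelle}, and $\lambda$ can have either
sign. Positive exponents have been proved for predominantly expanding
maps~\cite{Lian,Blumenthal}, and the dynamics near $\lambda=0$ has
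been described~\cite{Song,Goverse}. The suppression of chaos by
noise~\cite{Matsumoto} has been proved for particular maps and under
conditions on the large-noise limit~\cite{Galatolo,Nisoli}. To our
knowledge, however, it has not been determined how far the criterion
$F'>0$ itself can be relaxed when the phase distribution is not
uniform.

In this paper, we ask for the best criterion of the form
$F'\geq-\kappa$ for phase maps of degree one. For a uniform phase
distribution, the answer $\kappa=0.27846\ldots$ is elementary. One
would expect this number to acquire corrections at any finite impulse
rate. We prove that, for Poissonian impulses, it remains exact up to
one impulse per period and fails at every higher rate. We also obtain
the sharp asymptotic criterion for sufficiently regular interval
distributions of small variance, a class that contains both frequent
Poissonian impulses and nearly periodic ones. No smallness of the
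phase shifts is assumed.

Section II introduces the model and states the results. Section III
derives the inequality on which the stability proofs rest. Sections
IV, V, and VI treat broadly distributed intervals, Poissonian
impulses, and intervals of small variance, each with a matching
example. Section VII is a summary.

\section{Critical slope of a random phase map}

\subsection{General model}

We take as our starting point the random phase map of
Ref.~\cite{Nakao},
\begin{equation}
  \theta_{n+1}=F(\theta_n,{\bf e}_n)+\omega T_n \pmod 1 .
  \label{Eq:map}
\end{equation}
Here $\theta_n$ is the phase just before the $n$-th impulse and
$1/\omega$ is the natural period. The marks ${\bf e}_n$ and the
intervals $T_n$ form two independent sequences of independent,
identically distributed variables. The law of the marks is arbitrary.
Each $F(\cdot,{\bf e})$ is absolutely continuous and of degree one,
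$F(\theta+1,{\bf e})=F(\theta,{\bf e})+1$, and we assume
\begin{equation}
  F'(\theta,{\bf e})\geq-\kappa
  \quad\mbox{almost everywhere}.
  \label{Eq:slope}
\end{equation}
We also assume throughout that $\omega T$ modulo $1$ has a bounded
probability density function (PDF) $W$. For Poissonian impulses with
mean interval $\tau$,
\begin{equation}
  W(\theta)=\frac{Ae^{-A\theta}}{1-e^{-A}}\quad(0\leq\theta<1),
  \qquad A=\frac{1}{\omega\tau},
  \label{Eq:Wpoisson}
\end{equation}
where $A$ is the mean number of impulses per period.

The process (\ref{Eq:map}) is a Feller chain on the circle, so it has
a stationary law. If $\mu$ denotes the corresponding law just after an
impulse, the stationary law has the PDF
\begin{equation}
  \rho=W*\mu,\qquad \inf W\leq\rho\leq\sup W,
  \label{Eq:stationary}
\end{equation}
where $*$ is convolution on the circle. The Lyapunov exponent is
\begin{equation}
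  \lambda=\int d\theta\,\rho(\theta)
  \langle\log|F'(\theta,{\bf e})|\rangle_{\bf e}.
\end{equation}
Integrals without limits are taken over the circle, and the variable
is often omitted. Since $\int|F'|\leq1+2\kappa$, the exponent is well
defined in $[-\infty,\infty)$. If $\inf W>0$, as in the Poissonian
case, $\rho$ is unique.

We define the {\it critical slope} $\kappa_c$ of the kernel $W$ as the
supremum of those $\kappa\geq0$ for which Eq.~(\ref{Eq:slope}) implies
$\lambda\leq0$, for every family of maps and every stationary PDF.

\subsection{Results}

Let $\kappa_*=0.27846\ldots$ be the zero of the increasing function
\begin{equation}
  \chi(\kappa)=1+\kappa+\log\kappa .
\end{equation}
We prove the following three statements.

\medskip
\noindent{\bf (A) Broadly distributed intervals.}
{\it For every bounded $W$, we have $\kappa_c\leq\kappa_*$. Equality
  holds if $\sup W\leq\frac{1+\sqrt5}{2}\inf W$.}

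\medskip
\noindent{\bf (B) Poissonian impulses.}
{\it For the kernel (\ref{Eq:Wpoisson}), $\kappa_c=\kappa_*$ if and
  only if $A\leq1$. When $A\leq1$ and $F'\geq-\kappa_*$, the exponent
  is strictly negative unless almost every map is a rigid rotation.
  For each $A_0>1$ there is $C_0>0$ such that}
\begin{equation}
  C_0(A-1)^2\leq\kappa_*-\kappa_c\leq3\kappa_*(A-1)^2
  \qquad(1<A\leq A_0).
  \label{Eq:quadratic}
\end{equation}
{\it At every rate, $\kappa_c\geq16/(A+16)^2$.}

\medskip
\noindent{\bf (C) Intervals of small variance.}
{\it Write $\omega T=\omega\tau+\epsilon\xi$, where $\xi$ has mean $0$
  and variance $1$. Fix $K$, and suppose that
  $\langle\xi^4\rangle\leq K$ and that $\xi$ has a density of total
  variation at most $K$. Then}
\begin{equation}
  \kappa_c=\left[16+o(1)\right]\epsilon^2\qquad(\epsilon\to0),
  \label{Eq:sixteen}
\end{equation}
{\it uniformly in $\omega\tau$ and in the law of $\xi$.}

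\medskip
Every upper bound on $\kappa_c$ will be obtained from a single
$C^\infty$ phase map. The statements therefore remain true if the
definition of $\kappa_c$ is restricted to identical impulses with a
smooth phase map.

The choice $K=9$ in (C) covers uniformly distributed timing errors and
all gamma distributions with shape parameter at least $1$. In
particular, Poissonian impulses have $\epsilon=1/A$, so that
$\kappa_c\sim16/A^2$ and the last bound in (B) is asymptotically
sharp.

\subsection{Some comments on the mechanism}

The following picture is not used in the proofs. A short decreasing
segment of length $p$ and slope $-\kappa$ contributes $p\log\kappa$ to
$\int\log|F'|$. Because the degree is one, the rest of the map must be
steeper, which contributes about $p(1+\kappa)$. The two effects cancel
at $\kappa=\kappa_*$.

At a finite rate, a map can also lower the phase density on its own
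decreasing segment, so that the contraction there is sampled less
often. This gain is of order $Ap^2$. It competes with a loss of order
$p^2$ from the concavity of the logarithm, and it wins only when
$A>1$. For a narrow kernel, the density can be almost emptied on half
of the circle, and a very shallow fold is then enough.

\section{Stability in the phase direction}

\subsection{Upper bound of the Lyapunov exponent}

The bound of Ref.~\cite{Nakao} rests on $\log x\leq x-1$. By the
definition of $\kappa_*$, this extends to
\begin{equation}
  \log|x|\leq x-1\qquad(x\geq-\kappa_*),
  \label{Eq:tangent}
\end{equation}
with equality only at $x=1$ and $x=-\kappa_*$. We apply it after
measuring lengths with the weight $\rho$ before the impulse and with a
free weight $h$ after it. The choice $h=\rho$ is the classical
relative entropy argument~\cite{LeJan,Baxendale}. The point here is to
keep $h$ small enough that the weighted slope stays in the range of
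Eq.~(\ref{Eq:tangent}) on most or all of the circle.

In proving upper bounds, we may assume $\lambda>-\infty$. Then
$F'\neq0$ almost surely in the stationary state. An absolutely
continuous map has zero derivative almost everywhere on the preimage
of a null set. Hence $\mu$ has a PDF, which we also denote by $\mu$,
and $\rho=W*\mu$ is continuous.

Fix $c>0$ and a periodic Borel function $h\leq c$ with $\inf h>0$.
Define
\begin{equation}
  E_c=\{\theta:\kappa_*\rho(\theta)<\kappa c\},
\end{equation}
and put $x=F'h(F)/\rho$ where $\rho>0$. Outside $E_c$ we have
$x\geq-\kappa_*$, so Eq.~(\ref{Eq:tangent}) applies. On $E_c$ we use
$\log|x|\leq|x|-1\leq x-1+2\kappa c/\rho$. Together these give
\begin{equation}
  \rho\log|F'|+\rho\log h(F)-\rho\log\rho
  \leq F'h(F)-\rho+2\kappa c\,{\bf 1}_{E_c},
\end{equation}
which also holds where $\rho=0$, the left side being zero there.
Since $F$ has degree one, $\int F'h(F)=\int h$, whether or not $F$ is
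monotonic. Integrating and averaging over ${\bf e}$, we obtain
\begin{equation}
  \lambda\leq\int\left[\rho\log\rho-\rho-\mu\log h+h\right]
  +2\kappa c|E_c|,
  \label{Eq:key}
\end{equation}
where $|E_c|$ is the Lebesgue measure of $E_c$.

The best weight is $h=\min(\mu,c)$. Using
$h=\max\{\min(\mu,c),\delta\}$ and letting $\delta\to0$, we find by
monotone convergence that
\begin{equation}
  \lambda\leq\int\left[\rho\log\rho-\rho-\Psi_c(\mu)\right]
  +2\kappa c|E_c|,
  \label{Eq:key2}
\end{equation}
where
\begin{equation}
  \Psi_c(x)=\sup_{0<h\leq c}(x\log h-h)=
  \begin{cases}
    x\log x-x & (0\leq x\leq c),\\
    x\log c-c & (x>c).
  \end{cases}
  \label{Eq:Psi}
\end{equation}
For $\kappa=0$ and $c=\max\rho$, Jensen's inequality
$\int\Psi_c(W*\mu)\leq\int\Psi_c(\mu)$ recovers the known bound
$\lambda\leq0$ for monotonic maps. We will also use the notation
\begin{equation}
  \Phi(x,y)=x\log(x/y)-x+y\geq0 .
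\end{equation}

\subsection{Smoothing of phase maps}

Our examples have corners. The following two standard observations
allow us to remove them.

(i) {\it Suppose that a single map $F$ has a stationary PDF $\rho>0$.
  If $F_n\to F$ uniformly, then any stationary PDFs $\rho_n$ of $F_n$
  converge to $\rho$ in $L^1$.}
Indeed, the transition operator sends bounded functions to continuous
ones. The indicator of an invariant set thus agrees almost everywhere
with a continuous function, which must be constant. Hence $\rho$ is
ergodic. It is also unique, since every stationary law is absolutely
continuous with respect to it. Now take any subsequence along which
the post-impulse laws $\mu_n$ converge weakly. Approximating $W$ in
$L^1$ by continuous functions shows that $\rho_n=W*\mu_n$ converges in
$L^1$. The limit is stationary for $F$, so it equals $\rho$.

(ii) {\it Suppose that $F'\geq-\kappa$ is piecewise Lipschitz, with
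  finitely many pieces, and that $\inf|F'|>0$. Then there are
  $C^\infty$ maps $F_\delta$ of degree one with
  $F_\delta'\geq-\kappa$, such that $F_\delta\to F$ uniformly and
  $\log|F_\delta'|\to\log|F'|$ in $L^1$.}
To see this, convolve $F$ with a rescaled smooth bump that is positive
exactly on $(-\delta,\delta)$. If $F'$ changes sign at $\theta_0$, the
function $y\mapsto F_\delta'(\theta_0+\delta y)$ converges in
$C^1[-1,1]$ to a function with one simple zero. The integral of
$|\log|F_\delta'||$ over $|\theta-\theta_0|<\delta$ is therefore
$O(\delta)$. Outside these intervals, $|F_\delta'|$ is bounded away
from $0$ and $\infty$, and dominated convergence applies.

If a map satisfies the hypotheses of both (i) and (ii), the bound
$\rho_n\leq\sup W$ shows that the exponents of its smoothings converge
to its own exponent. In particular, $\lambda>0$ survives smoothing.

\section{Broadly distributed intervals}

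\subsection{Stability}

Let $w=\inf W>0$ and $\sup W=Rw$. We take $\kappa=\kappa_*$ and
$c=\min\rho$, so that $E_c$ is empty, and put
$d_\pm=\int\max\{\pm(\mu-c),0\}$. Because $\int\rho=\int\mu$,
Eq.~(\ref{Eq:key2}) becomes
\begin{equation}
  \lambda\leq\int\Phi(\rho,c)-\int_{\mu<c}\Phi(\mu,c)
  \leq\frac{1}{2c}\left[\int(\rho-c)^2-d_-^2\right].
\end{equation}
The second step uses $\partial_x^2\Phi(x,c)=1/x$ and the
Cauchy-Schwarz inequality. From $\rho-c=W*(\mu-c)$ we have
\begin{equation}
  w(d_+-Rd_-)\leq\rho-c\leq w(Rd_+-d_-).
\end{equation}
At a minimum of $\rho$, the left inequality gives $d_+\leq Rd_-$.
Since $w\leq1$, it follows that $0\leq\rho-c\leq(R^2-1)d_-$ and
$\int(\rho-c)=d_+-d_-\leq(R-1)d_-$. Thus $\lambda\leq0$ whenever
$(R^2-1)(R-1)\leq1$, that is, whenever $R\leq(1+\sqrt5)/2$.

\subsection{Example: a sawtooth map}

For small $p>0$, put $q=(1+\kappa)p$ and $s=1+q/(1-p)$, and consider
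the degree-one map
\begin{equation}
  F(\theta)=
  \begin{cases}
    q-\kappa\theta & (0\leq\theta\leq p),\\
    p+s(\theta-p) & (p\leq\theta\leq1).
  \end{cases}
  \label{Eq:saw}
\end{equation}
It satisfies
\begin{equation}
  \lambda_0:=\int\log|F'|=p\log\kappa+(1-p)\log s
  =p\chi(\kappa)-\frac{q^2}{2}+O(p^3).
  \label{Eq:lambda0}
\end{equation}
If $\kappa>\kappa_*$, we fix $p$ with $\lambda_0>0$. By (ii), there is
a smooth map $\hat F$ with $\hat F'\geq-\kappa$ and
$\int\log|\hat F'|>0$.

The maps $F_n(\theta)=\hat F(n\theta)/n$ obey the same slope bound and
tend uniformly to the identity. By (i), $\rho_n\to1$ in $L^1$. The
$\rho_n$ are uniformly bounded, and the functions $\log|F_n'|$ are
uniformly integrable because they all have the same distribution.
Hence the exponent of $F_n$ tends to $\int\log|\hat F'|>0$. This
proves (A). It also shows that, beyond $\kappa_*$, arbitrarily small
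phase shifts can destabilize synchrony.

\section{Poissonian impulses}

The kernel (\ref{Eq:Wpoisson}) satisfies $W'=A(\delta-W)$, where
$\delta$ is here the Dirac function. Thus $\rho$ is positive and
absolutely continuous, with
\begin{equation}
  \rho'=A(\mu-\rho),\qquad \rho_{\max}\leq e^A\rho_{\min}.
  \label{Eq:master}
\end{equation}
We write $h=\rho e^{-g}$ with $g$ bounded. Since
$\int\rho'\log\rho=0$, Eq.~(\ref{Eq:key}) takes the form
\begin{equation}
  \lambda\leq\int\rho\,\psi(g)+\frac1A\int\rho'g+2\kappa c|E_c|
  \qquad\mbox{whenever }\rho e^{-g}\leq c,
  \label{Eq:keyP}
\end{equation}
where
\begin{equation}
  \psi(g)=e^{-g}-1+g=g^2\int_0^1dt\,(1-t)e^{-gt}.
  \label{Eq:psi}
\end{equation}
Note that $\psi(g)/g^2$ is decreasing.

If $\rho$ is not constant, we cut the circle at one maximum and one
minimum of $\rho$. In the direction of increasing phase, the
``descending arc'' runs from the maximum to the minimum, and the
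``ascending arc'' runs back. On each arc, we choose $g$ as a function
of $\rho$. The integral of $\rho'g$ then depends only on the end
values of $\rho$, which need not be monotonic on the arc.

\subsection{Stability up to and near one impulse per period}

Let $0<\kappa\leq\kappa_*$ and $c=\rho_{\min}\kappa_*/\kappa$, so that
$E_c$ is empty. If $\rho_{\max}\leq c$, the choice $g=0$ gives
$\lambda\leq0$. Otherwise, put $m=\log(\rho_{\max}/c)\in(0,A]$ and
\begin{equation}
  g=
  \begin{cases}
    m\sqrt{\rho_{\max}/\rho} & \mbox{on the descending arc},\\
    \max\{\log(\rho/c),0\} & \mbox{on the ascending arc}.
  \end{cases}
\end{equation}
On both arcs, $\rho e^{-g}\leq c$ and
$\rho\psi(g)\leq\rho_{\max}\psi(m)$. On the descending arc, this
follows from $g\geq m$ and the monotonicity of $\psi(g)/g^2$. On the
ascending arc, it follows from the definition and $0\leq g\leq m$.
The two arcs contribute to $\int\rho'g$ as
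\begin{equation}
  \int_{\rm desc}\rho'g
  =-2m\rho_{\max}\left(1-\sqrt{\kappa/\kappa_*}\,e^{-m/2}\right),
  \qquad
  \int_{\rm asc}\rho'g=\rho_{\max}\psi(m).
\end{equation}
Substituting into Eq.~(\ref{Eq:keyP}), we obtain
\begin{eqnarray}
  \frac{A\lambda}{\rho_{\max}}
  &\leq&(A+1)\psi(m)-2m\left(1-\sqrt{\kappa/\kappa_*}\,e^{-m/2}\right)
  \nonumber\\
  &=&2me^{-m/2}\left[\sqrt{\frac{\kappa}{\kappa_*}}
    -\frac{\sinh(m/2)}{m/2}+(A-1)\frac{e^{m/2}\psi(m)}{2m}\right].
  \label{Eq:bracket}
\end{eqnarray}

For $A\leq1$ and $\kappa=\kappa_*$, the bracket is negative, so
$\lambda<0$ whenever $\rho$ is not constant. If $\rho\equiv1$,
Eq.~(\ref{Eq:tangent}) gives $\lambda\leq0$, with equality only if
$F'\in\{1,-\kappa_*\}$ almost everywhere. Since $\int F'=1$, this
forces $F'=1$. Thus, {\it for $A\leq1$ and $F'\geq-\kappa_*$, the
  exponent is negative unless almost every map is a rotation.}

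Next let $A>1$ with $3(A-1)^2<1$, so that $m<2$. By
Eq.~(\ref{Eq:psi}), the function $e^{m/2}\psi(m)/m^2$ is convex. Its
values at $m=0$ and $m=2$ are $1/2$ and $(\cosh1)/2$, so it is below
$1$ in between. The bracket in Eq.~(\ref{Eq:bracket}) is therefore at
most
\begin{equation}
  \sqrt{\frac{\kappa}{\kappa_*}}-1-\frac{m^2}{24}+\frac{(A-1)m}{2}
  \leq\sqrt{\frac{\kappa}{\kappa_*}}-1+\frac32(A-1)^2 .
\end{equation}
This is non-positive for $\kappa=\kappa_*[1-3(A-1)^2]$. We have proved
the right inequality in Eq.~(\ref{Eq:quadratic}), which is trivial
when $3(A-1)^2\geq1$.

\subsection{Stability at arbitrary rates}

Let $a=4/(A+16)<1/4$, $\kappa=a^2$, $c=\rho_{\max}$, and
$r=\sqrt{\rho/c}$. Since $\kappa_*>1/4$, we have $r<2a$ on $E_c$. If
$E_c$ is empty, $g=0$ gives $\lambda\leq0$, so we assume $\min r<2a$.

For $2a\leq r\leq1-2a$, let $g_-<0<g_+$ be the two roots of
$\psi(g)=2a^2/r^2$. In this range of $r$, we take $g=g_+$ on the
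descending arc and $g=g_-$ on the ascending arc. Elsewhere we take
$g=0$. Because $\psi(g_-)\geq g_-^2/2$ and $r(1-r)\geq a$, we have
\begin{equation}
  -g_-\leq2a/r\leq2(1-r)\leq-2\log r,
\end{equation}
so that $\rho e^{-g}\leq c$ everywhere.

To estimate the gap between the roots, write $g_\pm=g_0\pm t$. The
equation $\psi(g_+)=\psi(g_-)$ gives $e^{g_0}=(\sinh t)/t$, whence
\begin{equation}
  \frac{2a^2}{r^2}=t\coth t-1+\log\frac{\sinh t}{t}
  \leq\frac{t^2}{3}+\frac{t^2}{6}.
\end{equation}
Thus $g_+-g_-\geq4a/r$, and
\begin{equation}
  \int\rho'g=-\int_{2a}^{1-2a}dr\,2cr\,(g_+-g_-)\leq-8ac(1-4a).
\end{equation}
The function $\rho\psi(g)$ vanishes on $E_c$ and is at most
$2\kappa c$ elsewhere. Equation~(\ref{Eq:keyP}) now gives
$\lambda\leq2a^2c-8ac(1-4a)/A=0$. Hence $\kappa_c\geq16/(A+16)^2$.

\subsection{Example: desynchronization above one impulse per period}

We return to the map (\ref{Eq:saw}), whose decreasing segment $[0,p]$
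lies immediately behind its own image $[p,q]$. Let $1<A\leq A_0$ and
$1/4\leq\kappa\leq\kappa_*$. All error terms below are uniform in
these ranges.

The phase shift $G=F-\theta$ satisfies $0\leq G\leq q$ and
$\int G=q/2$. The probability that an impulse carries the oscillator
across the phase $\theta$ is
\begin{equation}
  j(\theta)=\int_{\{x:\,x<\theta<F(x)\}}dx\,\rho(x),
\end{equation}
where $x$ ranges over the real line. It satisfies $j'=\rho-\mu$ and
$\int j=\int\rho G$. Integrating Eq.~(\ref{Eq:master}), we find
\begin{equation}
  \rho(\theta)+Aj(\theta)=1+A\int\rho G .
  \label{Eq:flux}
\end{equation}
Since $\rho\leq\sup W$, we have $j=O(p)$ and hence $\rho=1+O(p)$.

For $0<\theta<p$, the set in the definition of $j$ is the interval
$-(q-\theta)/s<x<\theta$, of length $q+O(p^2)$. Using
Eq.~(\ref{Eq:flux}) again, we obtain
\begin{equation}
  \rho(\theta)=1-\frac{Aq}{2}+O(p^2)\qquad(0<\theta<p).
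\end{equation}
The map has only two slopes, so
$\lambda=\lambda_0+\log(\kappa/s)\int_0^p(\rho-1)$. With
Eq.~(\ref{Eq:lambda0}) and $p\log\kappa=p\chi(\kappa)-q$, this gives
\begin{equation}
  \lambda=p\chi(\kappa)\left(1-\frac{Aq}{2}\right)
  +\frac{A-1}{2}\,q^2+O(p^3).
  \label{Eq:sawlambda}
\end{equation}
At $\kappa=\kappa_*$, the first term vanishes and $\lambda>0$ for all
small $p$.

Since $\chi'\leq5$ in our range, Eq.~(\ref{Eq:sawlambda}) also gives,
for small $p$,
\begin{equation}
  \lambda/p\geq-5(\kappa_*-\kappa)+\frac{A-1}{2}\,p-Cp^2,
\end{equation}
where $C$ depends only on $A_0$. We choose $p=(A-1)/(4C)$ and
$\kappa_*-\kappa=(A-1)^2/(100C)$, enlarging $C$ so that these values
are admissible. The right side is then positive, and Sec.~III~B makes
the map smooth. This proves the left inequality in
Eq.~(\ref{Eq:quadratic}) and completes the proof of (B).

\section{Intervals of small variance}

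We absorb the constant $\omega\tau$ into $F$, so that $W$ is the PDF
of $\epsilon\xi$ modulo $1$. Its total variation is at most
$K/\epsilon$, and $\sup W\leq1+K/\epsilon$. In this section,
$\langle\cdot\rangle$ denotes the average over $\xi$, and $C$ denotes
constants independent of $\epsilon$ and of the law of $\xi$.

The guiding fact is that weak noise raises the entropy of a density by
about $\epsilon^2/2$ times its Fisher information, as in de Bruijn's
identity~\cite{Stam}. Fisher information has been related to Lyapunov
exponents of diffusions in Ref.~\cite{Bedrossian}. Our densities vary
with $\epsilon$ and have no uniform smoothness a priori, so we need a
compactness argument, which is in the spirit of Ref.~\cite{Bourgain}.

\subsection{Stability}

Fix $0<k<16$. Suppose that along some sequence $\epsilon\to0$ there
are systems as in (C) with $\kappa=k\epsilon^2$ and $\lambda>0$. We
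derive a contradiction.

Choose $1<\gamma<2$ with $k\gamma<16$, and put $u=\rho/\rho_{\max}$
and $v=\mu/\rho_{\max}$. Then $u=W*v$ and $\max u=1$.
Equation~(\ref{Eq:key2}) with $c=\gamma\rho_{\max}$ gives
\begin{equation}
  D:=\int\left[\Psi_\gamma(v)-u\log u+u\right]
  <2k\gamma\epsilon^2|E|,
  \qquad E=\{\kappa_*u<k\gamma\epsilon^2\}.
  \label{Eq:Dupper}
\end{equation}
Let $t(\theta,\xi)$ be measurable with $|t|\leq t_0:=\log\gamma<1$.
In Eq.~(\ref{Eq:Psi}), we may take $x=v(\theta-\epsilon\xi)$ and
$h=u(\theta)e^t\leq\gamma$. Averaging and integrating, we obtain
\begin{equation}
  D\geq\int d\theta\,
  \left\langle t\,v(\theta-\epsilon\xi)-u(\theta)(e^t-1)\right\rangle .
  \label{Eq:Dlower}
\end{equation}
Points with $u(\theta)=0$ contribute nothing, because
$v(\theta-\epsilon\xi)=0$ almost surely there. In particular,
$D\geq0$.

\subsubsection{Uniform convergence of the phase distribution}

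Put $d=v(\theta-\epsilon\xi)-u(\theta)$. The averaged quantity in
Eq.~(\ref{Eq:Dlower}) is at least $td-t^2$. For
$t=(t_0/2)\,{\rm sgn}(d)\min(|d|,1)$, this is at least
$(t_0/4)\min(d^2,|d|)$. Hence
\begin{equation}
  \int d\theta\,\langle\min(d^2,|d|)\rangle\leq C\epsilon^2 .
\end{equation}
Let $\tilde v=\min(v,2)$. Since $0\leq u\leq1$, it follows that
\begin{equation}
  \int(v-\tilde v)\leq C\epsilon^2,\qquad
  \iint d\theta\,dx\,W(\theta-x)\left[\tilde v(x)-u(\theta)\right]^2
  \leq C\epsilon^2 .
  \label{Eq:two}
\end{equation}
By the first bound, $0\leq u-W*\tilde v\leq C\epsilon$. The function
$W*\tilde v$ has Lipschitz constant at most $2K/\epsilon$, so
\begin{equation}
  |u(\theta+y)-u(\theta)|\leq2K|y|/\epsilon+C\epsilon .
  \label{Eq:local}
\end{equation}
For $|y|\leq\epsilon/K$, the $L^1$ distance between $W$ and its
translate by $y$ is at most $1$. Thus
$\min\{W(\theta-x),W(\theta+y-x)\}$ has integral at least $1/2$ in
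$x$. We compare both $u(\theta)$ and $u(\theta+y)$ with $\tilde v(x)$
and integrate against this minimum. The second bound in
Eq.~(\ref{Eq:two}) then gives
\begin{equation}
  \int d\theta\,[u(\theta+y)-u(\theta)]^2\leq C\epsilon^2 .
  \label{Eq:global}
\end{equation}

Fix $0<\eta\leq1$, and let $\bar u(\theta)$ be the average of $u$ over
$[\theta,\theta+\eta\epsilon/K]$. Equation~(\ref{Eq:global}) gives
$\int\bar u'^2\leq C/\eta^2$, so the functions $\bar u$ are bounded
and equicontinuous. Equation~(\ref{Eq:local}) gives
$\max|u-\bar u|\leq2\eta+C\epsilon$. Since $\eta$ is arbitrary, the
Arzel\`a-Ascoli theorem and a diagonal argument yield a subsequence
along which $u$ converges uniformly to a continuous $U\geq0$, with
$\max U=1$. Because $u=W*v$, we also have $v\to U$ weakly.

The function $U$ must vanish somewhere. Otherwise $E$ would eventually
be empty, and Eq.~(\ref{Eq:Dupper}) would contradict $D\geq0$. Let
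$\ell$ be the measure of the zero set of $U$. Uniform convergence
implies $\limsup|E|\leq\ell$.

\subsubsection{Fisher information of the limit}

Let $\zeta$ be $\xi{\bf 1}_{\{|\xi|\leq\epsilon^{-1/2}\}}$ minus its
mean. By the bound on the fourth moment, $\langle\zeta^2\rangle\to1$,
$\langle\zeta\xi\rangle\to1$, and $\langle|\zeta|\xi^2\rangle\leq C$.
For a smooth periodic function $\varphi$, the choice
$t=\epsilon\zeta\varphi(\theta)=O(\epsilon^{1/2})$ is eventually
admissible in Eq.~(\ref{Eq:Dlower}). Taylor expansion gives
\begin{eqnarray}
  \int d\theta\,\langle t\,v(\theta-\epsilon\xi)\rangle
  &=&\epsilon\int dx\,v(x)\langle\zeta\varphi(x+\epsilon\xi)\rangle
  =\epsilon^2\int U\varphi'+o(\epsilon^2),
  \nonumber\\
  \int d\theta\,u\,\langle e^t-1\rangle
  &=&\frac{\epsilon^2}{2}\int U\varphi^2+o(\epsilon^2).
\end{eqnarray}
Comparison with Eq.~(\ref{Eq:Dupper}) shows that
$\int U(\varphi'-\varphi^2/2)\leq2k\gamma\ell$. Optimizing over
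constant multiples of $\varphi$, we obtain
\begin{equation}
  \left(\int U\varphi'\right)^2\leq4k\gamma\ell\int U\varphi^2 .
\end{equation}
By the Riesz representation theorem, $U$ has a weak derivative
$U'=\beta\sqrt U$ with $\int\beta^2\leq4k\gamma\ell$. Where $U>0$, we
have $\beta=2(\sqrt U)'$. Since $\sqrt U$ rises from $0$ to $1$ and
returns to $0$,
\begin{equation}
  16\leq\left(\int_{U>0}|\beta|\right)^2
  \leq4k\gamma\,\ell(1-\ell)\leq k\gamma .
  \label{Eq:final}
\end{equation}
This contradicts the choice of $\gamma$. Thus
$\kappa_c\geq[16-o(1)]\epsilon^2$.

\subsection{Example: a long shallow fold}

The inequalities in Eq.~(\ref{Eq:final}) are tight when $\ell=1/2$ and
$\sqrt U$ is a symmetric tent. We prescribe densities close to this
profile and construct a map for which they are stationary.

Fix $k>16$, and now let $\ell<1/2$ be a number with $2k\ell>16$. Put
$\kappa=k\epsilon^2$ and $Y=[0,\kappa\ell]$. Let
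$f(\theta)=\max(1-4|\theta|,0)$ for $|\theta|\leq1/2$, extended
periodically, and define
\begin{equation}
  v_0=\kappa+f^2,\qquad v=v_0+2\cdot{\bf 1}_Y,\qquad
  u_0=W*v_0,\qquad u=W*v .
\end{equation}
The function $u\geq\kappa$ is Lipschitz. Let $I=[\alpha,\alpha+\ell]$
be the arc of length $\ell$ centered at $1/2$. It lies at a fixed
distance from the support of $v-\kappa$, so Markov's inequality for
$\xi^4$ gives $u=\kappa+O(\epsilon^4)$ on $I$.

On $I$, we set $F(\theta)=\kappa(\alpha+\ell-\theta)$. This branch
carries $u\,d\theta$ to a density $v_1=1+O(\epsilon^2)$ on $Y$. Put
$v_2=2-v_1$ on $Y$. On $[\alpha+\ell,\alpha+1]$, we let $F$ be the
increasing map onto $[0,1+\kappa\ell]$ that carries $u\,d\theta$ to
the density equal to $v_0(y)$ for $0\leq y\leq1$ and to $v_2(y-1)$ for
$y>1$. Such a map exists because
$\int u=\int v_0+\int_Y(v_1+v_2)$.

Since $F(\alpha+1)=F(\alpha)+1$, this defines a map of degree one with
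$F'\geq-\kappa$. It carries $u$ to $v$, so $\rho=u/Z$ with
$Z=\int u$ is a positive stationary PDF. On each of the three pieces,
$|F'|=u/v_i(F)$ with the appropriate $i$. The hypotheses of
Sec.~III~B are therefore satisfied, and
\begin{equation}
  Z\lambda=\int u\log u-\int v_0\log v_0
  -\int_Y(v_1\log v_1+v_2\log v_2).
  \label{Eq:Zlambda}
\end{equation}
The last integral is $O(\epsilon^4)$.

We first estimate the gain from the fold. By the convexity of
$x\log x$,
\begin{equation}
  \int u\log u-\int u_0\log u_0
  \geq2\int_Ydy\,\langle1+\log u_0(y+\epsilon\xi)\rangle
  =2\kappa\ell\,[1+o(1)].
  \label{Eq:gain}
\end{equation}
For the last step, note that $|u_0-v_0|\leq C\epsilon$. The logarithm
is thus $O(\epsilon^{1/2})$ when $|\xi|\leq\epsilon^{-1/2}$. The
remaining event has probability at most $K\epsilon^2$, and
$\kappa\leq u_0\leq2$ everywhere.

We next estimate the loss from the timing noise. With $r=\sqrt{v_0}$,
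\begin{equation}
  \int v_0\log v_0-\int u_0\log u_0
  =\int d\theta\,\left\langle
    \Phi\big(r(\theta-\epsilon\xi)^2,r(\theta)^2\big)\right\rangle
  -\int\Phi(u_0,v_0).
\end{equation}
The last integral is non-negative and can be dropped. From
$\partial_x^2\Phi(x^2,y^2)=4+4\log(x/y)\leq4x/y$, we have
\begin{equation}
  \Phi(x^2,y^2)\leq2(x-y)^2+\frac{2|x-y|^3}{3y}.
\end{equation}
Since $|r'|\leq|f'|$, the quadratic term contributes at most
$2\epsilon^2\int f'^2=16\epsilon^2$. The cubic term is at most
$C|\epsilon\xi|^3/r(\theta)$, and it vanishes unless $\theta$ is
within $|\epsilon\xi|$ of the support of $f$. The integral of $1/r$
over that region is at most $C[\log(1/\epsilon)+|\xi|]$. Hence
\begin{equation}
  \int v_0\log v_0-\int u_0\log u_0
  \leq16\epsilon^2+C\epsilon^3\log(1/\epsilon).
  \label{Eq:loss}
\end{equation}

Combining Eqs.~(\ref{Eq:Zlambda}), (\ref{Eq:gain}), and
(\ref{Eq:loss}), we obtain
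\begin{equation}
  Z\lambda\geq\left[2k\ell-16-o(1)\right]\epsilon^2>0
\end{equation}
for small $\epsilon$. The map can be smoothed by Sec.~III~B. Thus
$\kappa_c\leq[16+o(1)]\epsilon^2$, which completes the proof of (C).

\section{Summary}

We studied how far the monotonicity criterion for impulse-induced
synchrony can be relaxed for phase maps of degree one. For Poissonian
impulses arriving at most once per period on average, the condition
$F'\geq-0.27846\ldots$ makes the Lyapunov exponent negative, except
for rigid rotations. Neither the constant nor the range of rates can
be enlarged.

For interval distributions of small variance that satisfy the
regularity assumptions of (C), the critical slope is asymptotically
$16$ times the variance of $\omega T$. In this regime, timing errors
whose standard deviation exceeds $[1/4+o(1)]\sqrt\kappa$ periods
exclude a positive exponent for every map with slope at least
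$-\kappa$, at any mean interval. The factor $1/4$ is optimal.

These results concern the linear stability of the phase map model. We
have not addressed global convergence or the error of phase reduction.
To apply the model to Poissonian impulses with $A$ of order one or
more, the oscillator must relax much faster than it rotates, whereas
(C) also covers long, nearly regular intervals. For Poissonian
impulses with $1<A<\infty$, we have obtained bounds on $\kappa_c$ and
its behavior at both ends, but its exact value remains open.

\end{document}
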